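# HOW WIDE CAN THE SQUARE-ROOT NEIGHBORHOOD BE? A SHARP THRESHOLD FOR SYMMETRIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The square-root neighborhood $\mathcal N(\sqrt\tau,\sqrt\beta)$ of the central path has been studied for $\beta<1$. For $\beta\ge1$ it contains arbitrarily badly centered points, that is, the ratio $\chi$ of the mean to the smallest complementarity eigenvalue is unbounded. We ask what it costs to start from such a point on a symmetric cone of rank $r$. For fixed $\tau$ and $\beta<2$, one explicit correction followed by $O(\sqrt r\log(\mu_0/\varepsilon))$ Newton steps suffices, independently of $\chi$. For every larger fixed $\beta$, the same holds after $O(\log\log\chi)$ rounds, each consisting of one factorization and one subproblem of rank at most $4\beta$. The threshold is sharp in the model with arithmetic, square roots and symmetric eigenvalue computations: for $\beta\ge2$, halving the duality gap can require $\Omega(\log\log\chi)$ operations, already for matrices of order three.

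**Key words:** *symmetric optimization, wide neighborhood, Jordan algebras, warm start, lower bounds*

**Mathematics Subject Classification:** *90C51, 90C22, 90C60*

## 1 Introduction

Symmetric optimization (SO) is linear optimization over an affine section of a symmetric cone. It contains linear optimization (LO) and semidefinite optimization (SDO). From a well-centered point with normalized duality gap $\mu_0$, primal-dual interior-point methods (IPMs) reach the gap $\varepsilon$ in $O(\sqrt r\log(\mu_0/\varepsilon))$ iterations. Ai and Zhang [1] obtained this bound in a wide neighborhood, and Li and Terlaky [17] carried their approach to SDO. Darvay and Takács [7] introduced a neighborhood for LO based on the square roots of the complementarity products. Kheirfam [16] defined its SO version $\mathcal N(\sqrt\tau,\sqrt\beta)$ for $\beta<1$, showed that it contains the Ai–Zhang neighborhood with the same parameters, and gave the above bound for $\tau,\beta\le1/19$.

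In each of these neighborhoods, the ratio $\chi$ of the mean to the smallest complementarity eigenvalue is bounded. The published bounds for arbitrary strictly feasible starting points that we know of grow at least linearly in $\log\chi$. Target-following methods spend $O(\sqrt r\log\chi)$ additional iterations; see Jansen et al. [14] for LO and Chua [4] for SO. Potential reduction [18] pays for the initial centrality potential, which is at least $\log\chi-1$.

The square-root proximity measure stays finite at the boundary of the cone. Each eigenvalue contributes less than one to its square, so $\beta$ essentially counts the eigenvalues that may be arbitrarily small. This suggests a question: *how large can $\beta$ be if the cost of solving the problem is to be bounded uniformly over all starting points in $\mathcal N(\sqrt\tau,\sqrt\beta)$?* For fixed $\tau$ and $\beta$ we prove the following.

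1. If $\beta<2$, then $O(\sqrt r\log(\mu_0/\varepsilon))$ Newton systems and one additional symmetric eigenvalue problem suffice. Nothing depends on $\chi$.
2. For any $\beta$, it suffices to add $O(\log\log\chi)$ rounds, each with one factorization and one subproblem of rank at most $4\beta$. For SDO, all the subproblems together cost $O((\log\log\chi)^2)$ operations, independently of the size of the problem.
3. If $\beta\ge2$, every algorithm built from arithmetic, comparisons, square roots and symmetric eigenvalue computations needs $\Omega(\log\log\chi)$ operations to halve the gap on a family of SDO problems of order three. For $\beta\ge5$, such a bound holds even if any finite set of radicals is added to the model.

The neighborhood serves here as the set of admissible starting points. The iterates are strictly feasible, but they are not required to remain in it.

Goffin and Vial [10] and Oskoorouchi and Goffin [19] solve a small auxiliary problem to re-enter the interior after adding linear or semidefinite cuts at an approximate analytic center. Gondzio and Grothey [11] treat a few blocking components separately in LO warm starts. We take the idea of a small auxiliary problem from these works. The difficulty in our setting is that the small eigenvalues are coupled to the others through an off-diagonal Peirce space, which may be large and whose correct scaling is unknown. We show that freezing this scaling, solving the small problem and updating the scaling halves distances in Thompson's metric [23], up to an additive term. Cohen and Peng [5] use a contraction of a similar kind to compute Lewis weights. The lower bounds use the series argument behind Rellich's theorem (see [15, Chapter II]) and Galois theory, which Bajaj [2] applied to the exact solution of optimization problems.

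Section 2 collects the algebraic tools. Section 3 describes the search directions and the algorithm, which is analyzed in Section 4. Section 5 contains the lower bounds, and Section 6 concludes.

## 2 Euclidean Jordan Algebra

We follow [8, 16]. Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$ and dimension $n$, with identity $e$ and cone of squares $\mathcal K$. Put $\langle x,s\rangle=\operatorname{Tr}(x\circ s)$, $\|x\|^2=\langle x,x\rangle$, $L_xs=x\circ s$ and $Q_x=2L_x^2-L_{x^2}$. We write $x\succeq s$ if $x-s\in\mathcal K$. Scalar functions act on eigenvalues. In particular, $x=x^++x^-$ with $x^+\succeq0\succeq x^-$. The ordered eigenvalues are monotone with respect to $\succeq$ [13], and inversion reverses this order on $\operatorname{int}\mathcal K$.

For $x,s\in\operatorname{int}\mathcal K$, let $\sigma_1(x,s)\le\dots\le\sigma_r(x,s)$ be the eigenvalues of $\sqrt{Q_{x^{1/2}}s}$.

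**Lemma 2.1** ([22, Proposition 21])**.** *For $x,s,p\in\operatorname{int}\mathcal K$, we have $\sigma_i(x,s)=\sigma_i(s,x)=\sigma_i(Q_px,Q_{p^{-1}}s)$.*

Consequently, each $\sigma_i$ is nondecreasing in both arguments. The next lemma is a known majorization; compare [12].

**Lemma 2.2.** *Let $x,s\in\operatorname{int}\mathcal K$ with $x\circ s\succeq0$, and let $f$ be convex on $[0,\infty)$. Then $\sum_if(\sigma_i(x,s)^2)\le\operatorname{Tr}f(x\circ s)$.*

*Proof.* The self-adjoint map $T=Q_{x^{1/2}}L_x^{-1}$ fixes $e$ and sends $x\circ s$ to $Q_{x^{1/2}}s$. It preserves $\mathcal K$ because $L_x^{-1}=\int_0^\infty Q_{\exp(-tx/2)}\,dt$. Let $\{c_j\}$ and $\{c_i'\}$ be Jordan frames of $x\circ s$ and $Q_{x^{1/2}}s$. The matrix $(\langle c_i',Tc_j\rangle)$ is doubly stochastic and maps the first eigenvalue vector to the second. Jensen's inequality gives the claim. $\square$

Let $e_1$ be an idempotent and $e_0=e-e_1$. The eigenspaces of $L_{e_1}$ give the orthogonal Peirce decomposition $\mathcal J=\mathcal J_1\oplus\mathcal J_{1/2}\oplus\mathcal J_0$. The subalgebra $\mathcal J_1$ has identity $e_1$ and cone of squares $\mathcal K_1$. Powers and eigenvalues of its elements are taken in $\mathcal J_1$. For $W\in\operatorname{int}\mathcal K_1$ we always write $w=W+e_0$. The operator $Q_w$ preserves the three Peirce spaces and acts on them as $Q_W$, $2L_W$ and the identity, respectively [8, Chapter IV].

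**Lemma 2.3.** *Let $z,z'\in\mathcal J_1^\perp$.*

(i) *If $W,W'\in\operatorname{int}\mathcal K_1$ and $W\preceq DW'$ with $D\ge1$, then*
$$\langle Q_{w^{1/2}}z,\,Q_{w'^{-1/2}}z'\rangle\le\sqrt D\,\|z\|\|z'\|.$$

(ii) *If $0<a\le a'$ and $\|z\|^2\le aa'$, then $ae_1+a'e_0+z\succeq0$.*

*Proof.* We have $W'^{-1}\preceq DW^{-1}$, and $L_x$ is positive semidefinite for $x\succeq0$. Hence $DQ_{w^{-1}}-Q_{w'^{-1}}$ is positive semidefinite on $\mathcal J_{1/2}\oplus\mathcal J_0$. Evaluating it at $Q_{w^{1/2}}z$ gives $\|Q_{w'^{-1/2}}Q_{w^{1/2}}z\|^2\le D\|z\|^2$, which implies (i).

For (ii), apply $Q_p$ with $p=e_1/\sqrt a+e_0/\sqrt{a'}$. The result is $e+Q_pz$, and $\|Q_pz\|\le\|z\|/\sqrt{aa'}\le1$. $\square$

## 3 SO Problem and Neighborhoods of Large Radius

Consider the pair
$$\min\{\langle c,x\rangle:Ax=b,\ x\in\mathcal K\},\qquad\max\{b^Ty:A^Ty+s=c,\ s\in\mathcal K\},$$
where $A$ has full row rank. We suppress $y$, which is determined by $s$. Let $\mathcal L=\ker A$, let $\mathcal F^0$ be the set of strictly feasible pairs, and put $\mu=\langle x,s\rangle/r$. For $\omega>0$ define
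$$\delta(x,s;\omega)^2=\sum_{i=1}^r\big((1-\sigma_i(x,s)/\omega)^+\big)^2.$$
The neighborhood of [16] is
$$\mathcal N(\sqrt\tau,\sqrt\beta)=\{(x,s)\in\mathcal F^0:\delta(x,s;\sqrt{\tau\mu})^2\le\beta\},\qquad0<\tau<1.$$
We allow every $\beta>0$. For a starting pair $(x^0,s^0)$ set
$$\chi=\mu_0/\sigma_1(x^0,s^0)^2,\qquad\Lambda=\log_2\log_2(4\chi).$$

**The square-root step.** We use the same step for the SO problem and for the subproblems. A *monotone system* is a translate of an $n$-dimensional subspace $\mathcal M\subset\mathcal J\times\mathcal J$ on which $\langle\Delta x,\Delta s\rangle\ge0$; see [9]. For SO, $\mathcal M=\mathcal L\times\mathcal L^\perp$.

At an interior pair $(x,s)$ of the system, choose the Nesterov–Todd (NT) scaling $p$, so that $Q_px=Q_{p^{-1}}s=:v$. The eigenvalues of $v$ are the $\sigma_i(x,s)$. For $\omega>0$ and $\alpha\in[0,1]$, the *$(\omega,\alpha)$-step* adds to $(x,s)$ the solution $(\Delta x,\Delta s)\in\mathcal M$ of
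$$Q_p\Delta x+Q_{p^{-1}}\Delta s=2g,\qquad g=(\omega e-v)^++\alpha(\omega e-v)^-.\tag{3.1}$$
By monotonicity, the left-hand side is injective on $\mathcal M$, so the solution exists and is unique. For $\omega=\sqrt{\tau\mu}$ this is the step of [16] with step sizes $(\alpha,1)$.

The procedure $\mathrm{Raise}(\rho,k)$ is a target-following scheme in the spirit of [14]. It starts with $\omega=\sigma_1(x,s)$. While $\omega<3\rho/4$, it replaces $\omega$ by
$$\min\Big\{\Big(1+\frac1{8\sqrt k}\Big)\omega,\ \frac{3\rho}4\Big\}$$
and takes an $(\omega,0)$-step.

**The reduced problem.** Fix $\gamma\in(0,1]$, and let $k$ be the number of indices with $\sigma_i(x^0,s^0)^2<\gamma\mu_0$. After applying the NT scaling and dividing by $\sqrt{\gamma\mu_0}$, we may assume that
$$x^0=s^0=v,\qquad\gamma\mu_0=1.\tag{3.2}$$
Suppose $k\ge1$. Let $e_1$ be the spectral idempotent of $v$ for the eigenvalues below one, and let $\nu=\lambda_{\min}(v)\ge\chi^{-1/2}$. Then $\mathcal J_1$ has rank $k$, and $v=v_1+v_0$ with $v_i\in\mathcal J_i$ and
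$$\nu e_1\preceq v_1\preceq e_1,\qquad v_0\succeq e_0.$$

For $W\in\operatorname{int}\mathcal K_1$, let $P_W$ be the orthogonal projector onto $Q_{w^{-1/2}}\mathcal L$. Each $h\in\mathcal J_1$ gives directions
$$\Delta x=Q_{w^{1/2}}P_Wh\in\mathcal L,\qquad\Delta s=Q_{w^{-1/2}}(h-P_Wh)\in\mathcal L^\perp.\tag{3.3}$$
Write $P_Wh=M_Wh+z$ with $M_Wh\in\mathcal J_1$ and $z\in\mathcal J_1^\perp$, and put
$$\xi=v_1+Q_{W^{1/2}}M_Wh,\qquad\zeta=v_1+Q_{W^{-1/2}}(h-M_Wh).\tag{3.4}$$
Then
$$\Delta x=\xi-v_1+Q_{w^{1/2}}z,\qquad\Delta s=\zeta-v_1-Q_{w^{-1/2}}z,\tag{3.5}$$
and $\langle\Delta x,\Delta s\rangle=0$ gives
$$\langle\xi-v_1,\zeta-v_1\rangle=\|z\|^2.\tag{3.6}$$
The map $h\mapsto(\xi,\zeta)$ is injective, so its image is a monotone system in $\mathcal J_1$ through $(v_1,v_1)$. The *reduced problem* is
$$\mathrm R(W):\quad\text{find }h\in\mathcal J_1\text{ with }\xi,\zeta\in\operatorname{int}\mathcal K_1\text{ and }\tfrac12\le\sigma_i(\xi,\zeta)\le\sqrt2\quad(1\le i\le k).$$
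A *round* consists of forming $M_W$ and solving $\mathrm R(W)$. Forming $M_W$ takes one factorization of $AQ_wA^T$ and $d=\dim\mathcal J_1$ solves.

Let $D(W,W')$ be the least $D\ge1$ with $W\preceq DW'$ and $W'\preceq DW$. Its logarithm is Thompson's metric.

**The rank-one rule.** If $k=1$, no rounds are needed. We take $h=e_1$ and $W=te_1$, with $t=1/\nu$ if $e_1\in\mathcal L$ and $t=\nu$ if $e_1\in\mathcal L^\perp$.

In the remaining case, let $\mathcal L'$ be the orthogonal projection of $\mathcal L$ onto $e_1^\perp$. Then $\mathcal L=\{\ell(u)e_1+u:u\in\mathcal L'\}$ for a nonzero linear form $\ell$. Let $u_{1/2}$ and $u_0$ denote the Peirce components of $u$. Compute an orthonormal basis $\{u^i\}$ of $\mathcal L'$ that diagonalizes the quadratic form $\|u_{1/2}\|^2$, with eigenvalues $\eta_i\in[0,1]$. Put
$$\phi(t)=\sum_i\frac{\ell(u^i)^2}{\eta_it+(1-\eta_i)t^2}.\tag{3.7}$$
By solving quadratic equations, find the largest $\hat t>0$ at which some summand equals one. Double $\hat t$ as long as $\phi(\hat t)>2$. Finally, let $t$ be the point of $[\nu,1/\nu]$ nearest to $\hat t$.

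---

**Algorithm 1**

- **Step 1.** Given $(x^0,s^0)\in\mathcal F^0$, $\gamma\in(0,1]$ and $\varepsilon>0$, normalize as in (3.2) and rescale $\varepsilon$ accordingly. If $k=0$, go to Step 5.
- **Step 2.** If $k=1$, set $\kappa=3$ and obtain $(W,h)$ from the rank-one rule.
- **Step 3.** If $k\ge2$, set $\kappa=8(24k)^2$ and $W=e_1$, and solve $\mathrm R(W)$. While $D(W,\xi)>\kappa/4$, set $W:=\xi$ and solve $\mathrm R(W)$ again.
- **Step 4.** With $\theta=1/(16\kappa k)$ and the directions (3.3), move to $(v+\theta\Delta x,\,v+\theta\Delta s)$. Then apply $\mathrm{Raise}(1/2,k)$.
- **Step 5.** Set $\bar\gamma=\gamma/32$ and $\alpha=\frac14\sqrt{\bar\gamma/r}$. While $\mu>\varepsilon$, take a $(\sqrt{\bar\gamma\mu},\alpha)$-step. Undo the normalization.

---

## 4 Analysis of the Algorithm

The first three lemmas concern the square-root step. They rest on the identity for the new complementarity product used in [6, 24]. The new iterates need not operator commute, so we pass to the $\sigma_i$ by Lemma 2.2.

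**Lemma 4.1.** *Suppose that $\|g\|\le\omega/2$ in (3.1), and put $u=v+g$. Then the new pair $(x',s')$ is interior and $\delta(x',s';\omega)\le1/4$. Moreover, there is $q\in\mathcal J$ with $\|q\|\le\|g\|$ such that, for every convex $f$ on $[0,\infty)$,*
$$\sum_if(\sigma_i(x',s')^2)\le\operatorname{Tr}f(u^2-q^2).\tag{4.1}$$

*Proof.* Let $q=\frac12(Q_p\Delta x-Q_{p^{-1}}\Delta s)$. Then $\|q\|^2=\|g\|^2-\langle\Delta x,\Delta s\rangle\le\|g\|^2$. The scaled new pair is $(u+q,u-q)$, which is interior because $u\succeq\omega e$. Its Jordan product is $u^2-q^2\succeq\omega^2e-q^2\succeq0$. Lemmas 2.1 and 2.2 give (4.1).

The function $f(t)=((\omega-\sqrt t)^+)^2$ is convex and nonincreasing. If $q_i$ are the eigenvalues of $q$, then
$$\omega^2\delta(x',s';\omega)^2\le\sum_i\Big(\omega-\sqrt{\omega^2-q_i^2}\Big)^2\le\sum_i\frac{q_i^4}{\omega^2}\le\frac{\omega^2}{16}.\qquad\square$$

**Lemma 4.2.** *Let $(x,s)$ be an interior pair of a monotone system at which at most $k$ of the $\sigma_i$ are below $\rho$, where $k\ge1$. Then $\mathrm{Raise}(\rho,k)$ takes $O(\sqrt k\log(2+\rho/\sigma_1(x,s)))$ steps through interior pairs and ends with $\sigma_1\ge9\rho/16$. It does not increase $\sum_i(\sigma_i^2-\rho^2)^+$.*

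*Proof.* We show by induction that
$$\delta(x,s;\omega)\le\tfrac14,\qquad\Psi:=\sum_i(\rho^2-\sigma_i^2)^+\le k\rho^2.$$
Both hold initially. By the second inequality, at most $16k/7\le4k$ of the $\sigma_i$ are below $3\rho/4$. Hence the next target $\omega'$ satisfies
$$\|g\|=\|(\omega'e-v)^+\|\le\omega/4+2\sqrt k(\omega'-\omega)\le\omega'/2,$$
and Lemma 4.1 restores the first inequality.

Next, $\rho^2e-u^2+q^2\preceq(\rho^2e-u^2)^++q^2$. By (4.1), the new value of $\Psi$ is therefore at most $\operatorname{Tr}(\rho^2e-u^2)^++\|g\|^2$. This does not exceed the old value, because $u$ has the eigenvalues $\max\{\sigma_i,\omega'\}$ and $(\omega'-\sigma_i)^2\le\omega'^2-\sigma_i^2$ for $\sigma_i<\omega'$.

The last assertion follows from (4.1) and
$$\operatorname{Tr}(u^2-q^2-\rho^2e)^+\le\operatorname{Tr}(u^2-\rho^2e)^+=\operatorname{Tr}(v^2-\rho^2e)^+.$$
At termination $\sigma_1\ge3\omega/4\ge9\rho/16$. The step count follows from the geometric growth of $\omega$. $\square$

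**Lemma 4.3.** *If $(x,s)\in\mathcal N(\sqrt{\bar\gamma},1/4)$, then an iteration of Step 5 produces a pair in the same neighborhood with $\mu'\le(1-\alpha)\mu$.*

*Proof.* With $\omega=\sqrt{\bar\gamma\mu}$ we have $\|g\|^2\le\omega^2/16+\alpha^2r\mu=\omega^2/8$, so Lemma 4.1 applies. Write $g=\alpha(\omega e-v)+(1-\alpha)(\omega e-v)^+$. The Cauchy–Schwarz inequality gives
$$\langle v,g\rangle\le-\alpha(1-\sqrt{\bar\gamma})r\mu+\tfrac14\sqrt r\,\omega^2=-\alpha(1-2\sqrt{\bar\gamma})r\mu\le-\tfrac12\alpha r\mu.$$
Thus $r\mu'=r\mu+2\langle v,g\rangle\le(1-\alpha)r\mu$. Since $\delta$ is nondecreasing in $\omega$, the new pair is in the neighborhood. $\square$

We now turn to the reduced problem. Put $B=12k/\nu$.

**Lemma 4.4.** *For every $W\in\operatorname{int}\mathcal K_1$, the procedure $\mathrm{Raise}(1,k)$ started at $(v_1,v_1)$ solves $\mathrm R(W)$ in $O(\sqrt k\log(2\chi))$ steps in $\mathcal J_1$, with all $\sigma_i(\xi,\zeta)\in[9/16,1]$. Every solution of $\mathrm R(W)$ satisfies*
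$$\xi^{-1}\preceq4\zeta,\qquad\|z\|^2+\langle v_1,\xi+\zeta\rangle\le3k,\tag{4.2}$$
*and the eigenvalues of $\xi$ and $\zeta$ lie in $[1/B,B]$.*

*Proof.* The first claim is Lemma 4.2, since $v_1\preceq e_1$. For any solution, $\sigma_1\ge1/2$ gives $\xi^{-1}\preceq4\zeta$ and $\zeta^{-1}\preceq4\xi$. By (3.6),
$$\|z\|^2+\langle v_1,\xi+\zeta\rangle=\langle\xi,\zeta\rangle+\|v_1\|^2\le2k+k.$$
Hence $\operatorname{Tr}(\xi+\zeta)\le3k/\nu$, and the eigenvalue bounds follow. $\square$

The next lemma is the main step of the analysis.

**Lemma 4.5.** *Let $\xi$ and $\xi'$ come from any solutions of $\mathrm R(W)$ and $\mathrm R(W')$. Then*
$$D(\xi,\xi')\le24k\sqrt{D(W,W')}.$$

*Proof.* Let $D=D(W,W')$. The primal direction of the first solution is orthogonal to the dual direction of the second. By (3.5) and Lemma 2.3(i),
$$\langle\xi-v_1,\zeta'-v_1\rangle=\langle Q_{w^{1/2}}z,\,Q_{w'^{-1/2}}z'\rangle\le\sqrt D\,\|z\|\|z'\|.$$
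Using (4.2) for both solutions, we obtain
$$\langle\xi,\zeta'\rangle\le\sqrt D\big(\|z\|^2+\langle v_1,\xi\rangle+\|z'\|^2+\langle v_1,\zeta'\rangle\big)\le6k\sqrt D.$$
Therefore
$$\operatorname{Tr}(Q_{\xi'^{-1/2}}\xi)=\langle\xi,\xi'^{-1}\rangle\le4\langle\xi,\zeta'\rangle\le24k\sqrt D,$$
so $\xi\preceq24k\sqrt D\,\xi'$. Exchanging the two solutions completes the proof. $\square$

Call $(W,h)$ *admissible* if
$$\kappa\xi\succeq W,\qquad\kappa\zeta\succeq W^{-1},\qquad\|z\|^2+\langle v_1,\xi+\zeta\rangle\le4k.\tag{4.3}$$

**Corollary 4.6.** *Step 3 ends with an admissible pair after at most $1+\Lambda$ rounds.*

*Proof.* Let $W_0=e_1$, let $W_{j+1}$ be the element $\xi$ found for $W_j$, and put $E_j=D(W_j,W_{j+1})/(24k)^2$. Lemma 4.4 gives $E_0\le\sqrt\chi$, and Lemma 4.5 gives $E_{j+1}\le\sqrt{E_j}$. Thus the stopping condition $E_j\le2$ holds for some $j\le\Lambda$. At that point $\xi\succeq4W/\kappa$ and $\zeta\succeq\xi^{-1}/4\succeq W^{-1}/\kappa$. The last part of (4.3) follows from (4.2). $\square$

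**Lemma 4.7.** *For $k=1$, the rank-one rule makes at most $\log_2n$ doublings and gives an admissible pair.*

*Proof.* Let $\pi=\|P_We_1\|^2$. Then
$$\xi=(\nu+t\pi)e_1,\qquad\zeta=(\nu+(1-\pi)/t)e_1,\qquad\|z\|^2=\pi(1-\pi).$$
For $t\in[\nu,1/\nu]$, the last expression in (4.3) is at most $\frac14+2\nu^2+1\le4$. The first inequality in (4.3) holds if $\pi\ge1/3$ or $t=\nu$. The second holds if $\pi\le2/3$ or $t=1/\nu$. This settles the cases $e_1\in\mathcal L$ and $e_1\in\mathcal L^\perp$, in which $\pi=1$ and $\pi=0$, respectively.

In the remaining case, $\pi$ is the largest squared cosine between $e_1$ and a vector of $Q_{w^{-1/2}}\mathcal L$. Hence
$$\frac\pi{1-\pi}=\max_{0\ne u\in\mathcal L'}\frac{\ell(u)^2/t^2}{\|u_{1/2}\|^2/t+\|u_0\|^2}=\phi(t).$$
The function $\phi$ is decreasing, and $\phi(t)/4\le\phi(2t)\le\phi(t)/2$. Initially $1\le\phi(\hat t)\le n$, so at most $\log_2n$ doublings give $1/2\le\phi(\hat t)\le2$. If $t\le\hat t$, then $\pi\ge1/3$, and otherwise $t=\nu$. If $t\ge\hat t$, then $\pi\le2/3$, and otherwise $t=1/\nu$. $\square$

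**Lemma 4.8.** *If $(W,h)$ is admissible, then Step 4 takes $O(\sqrt k\log(k+1))$ steps through strictly feasible pairs. It ends in $\mathcal N(\sqrt{\bar\gamma},1/4)$ with $\mu\le2\mu_0$.*

*Proof.* Let $(x,s)=(v+\theta\Delta x,v+\theta\Delta s)$ and $u=\frac\theta{2\kappa}e_1+\frac12e_0$. Since $\|\theta z\|^2\le4k\theta^2=\theta/(4\kappa)$, Lemma 2.3(ii) gives $u\pm\theta z\succeq0$. By (3.5) and (4.3),
$$Q_{w^{-1/2}}x=Q_{W^{-1/2}}\big((1-\theta)v_1+\theta\xi\big)+v_0+\theta z\succeq2u+\theta z\succeq u.$$
In the same way, $Q_{w^{1/2}}s\succeq2u-\theta z\succeq u$. Thus $(x,s)\in\mathcal F^0$ and $\sigma_i(x,s)\ge\sigma_i(u,u)$. In particular, at most $k$ of the $\sigma_i$ are below $1/2$, and $\sigma_1\ge1/(32\kappa^2k)$.

The $\mathcal J_0$-components of $\Delta x$ and $\Delta s$ cancel, and $v$ has no $\mathcal J_{1/2}$-component. Hence
$$\langle x,s\rangle=r\mu_0+\theta\langle v_1,\xi+\zeta-2v_1\rangle\le r\mu_0+\tfrac14.$$
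By Lemma 4.2, $\mathrm{Raise}(1/2,k)$ takes the stated number of steps and ends with $\sigma_1\ge9/32$ and $r\mu\le r\mu_0+\frac14+\frac r4$. As $\mu_0=1/\gamma\ge1$, we get $\mu\le2\mu_0$ and $\bar\gamma\mu\le1/16\le\sigma_1^2$. So $\delta(x,s;\sqrt{\bar\gamma\mu})=0$ at the end of Step 4. $\square$

If $k=0$, the starting pair already lies in $\mathcal N(\sqrt{\bar\gamma},1/4)$. Corollary 4.6 and Lemmas 4.3, 4.7 and 4.8 therefore prove the following.

**Theorem 4.9.** *Let $(x^0,s^0)\in\mathcal F^0$, $\gamma\in(0,1]$ and $0<\varepsilon\le\mu_0/2$. Suppose that $k$ eigenvalues of $Q_{(x^0)^{1/2}}s^0$ are below $\gamma\mu_0$. Then Algorithm 1 returns a strictly feasible pair with $\mu\le\varepsilon$ after*
$$O\Big(\sqrt{r/\gamma}\,\log\frac{\mu_0}\varepsilon+\sqrt k\log(k+1)\Big)$$
*Newton steps in Steps 4 and 5. Before these, it uses the rank-one rule once if $k=1$, and at most $1+\log_2\log_2(4\chi)$ rounds of rank $k$ if $k\ge2$.*

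**Corollary 4.10.** *Let $(x^0,s^0)\in\mathcal N(\sqrt\tau,\sqrt\beta)$ and $0<\varepsilon\le\mu_0/2$.*

(i) *If $\beta<2$, Algorithm 1 with $\gamma=\tau(2-\beta)^2/16$ uses no rounds, and it takes*
$$O\Big(\frac1{2-\beta}\sqrt{\frac r\tau}\,\log\frac{\mu_0}\varepsilon\Big)$$
*Newton steps.*

(ii) *For any $\beta$, Algorithm 1 with $\gamma=\tau/4$ uses at most $1+\Lambda$ rounds of rank at most $4\beta$, followed by $O(\sqrt{r/\tau}\log(\mu_0/\varepsilon)+\sqrt\beta\log(\beta+2))$ Newton steps.*

*Proof.* In (i), $k\ge2$ would give $\delta(x^0,s^0;\sqrt{\tau\mu_0})^2>2\big(\frac{2+\beta}4\big)^2\ge\beta$. In (ii), each of the $k$ small eigenvalues contributes more than $1/4$ to $\delta^2$. $\square$

If the reduced problems are solved by Lemma 4.4, the factor $\log\chi$ multiplies only work in $\mathcal J_1$. For bounded $d$ it can be reduced there as well, by the following result.

**Lemma 4.11** (Renegar [21, Theorem 1.2])**.** *Let $Z\subseteq\mathbb R^d$ be given by a first-order formula with real coefficients, let $0<\epsilon<R$, and suppose that $Z$ contains a point of norm at most $R$. With $C\log\log(3+R/\epsilon)$ arithmetic operations and comparisons, one can list at most $C$ points, one of which is within distance $\epsilon$ of $Z$. Here $C$ depends only on the number of variables and the number and degrees of the polynomials.*

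**Proposition 4.12.** *Once $M_W$ is formed, each reduced problem in Step 3 can be solved with $C(d)\Lambda$ operations. If $\mathcal K$ has no second-order cone factor of dimension greater than ten, as in SDO, then all reduced problems in Corollary 4.10(ii) together cost at most $C(\beta)\Lambda^2$ operations.*

*Proof.* Let $Z$ be the set of $h$ with $\xi,\zeta\in\operatorname{int}\mathcal K_1$ and all $\sigma_i(\xi,\zeta)\in[9/16,1]$. It is nonempty by Lemma 4.4, and it is defined by a formula whose size depends only on $d$. Every $W$ in Step 3 has its eigenvalues in $[1/B,B]$, and by (3.4),
$$h=Q_{W^{-1/2}}(\xi-v_1)+Q_{W^{1/2}}(\zeta-v_1).$$
So $\|h\|\le R:=2\sqrt kB^2$ on $Z$.

The operators $M_W$ and $I-M_W$ have norm at most one. Changing $h\in Z$ by at most $\epsilon:=1/(9B^2)$ therefore changes $\xi$ and $\zeta$ by at most $1/(9B)$ in norm. This keeps each of them between $8/9$ and $10/9$ times its old value, so all $\sigma_i$ stay in $[1/2,10/9]$. Apply Lemma 4.11 and test the listed points. As $B\le12k\sqrt\chi$, the first claim follows.

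Under the hypothesis on $\mathcal K$, the off-diagonal Peirce spaces of a Jordan frame have dimension at most eight [8, Chapter V]. Hence $d\le4k^2\le64\beta^2$. $\square$

## 5 Lower Bounds

An arbitrary search direction could lead directly to an optimal solution, so a lower bound for all methods needs a model of computation. A *spectral algorithm* is a deterministic real-number program with finitely many rational constants. It performs arithmetic operations, comparisons and square roots at unit cost. It may also obtain the ordered eigenvalues of any real symmetric $m\times m$ matrix at cost $m^2$.

Eigenvectors are then available by linear algebra, and functions of $x\in\mathcal J$ by $f(x)=f(L_x)e$. The model thus covers NT scaling, exact steps to the boundary, backtracking, bisection and corrector steps. For rational $\gamma$, Algorithm 1 is a spectral algorithm. By Corollary 4.10(i), for fixed $\tau$ and $\beta<2$ it halves the gap in a number of operations that is polynomial in $n$ alone. We show that this fails at $\beta=2$.

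An SO problem is specified by $(x^0,s^0,\mathcal L)$: take $\ker A=\mathcal L$, $b=Ax^0$ and $c=s^0$. Both families below have a parameter $t\ge1$ and data in $\mathbb Q(t)$.

**Family I.** On the positive semidefinite cone of order three, let $x^0=s^0=\operatorname{diag}(1/t,1/t,1)$ and
$$\mathcal L=\left\{\begin{pmatrix}a_1&a_3&a_2/t\\a_3&a_2&ta_1\\a_2/t&ta_1&-3a_3\end{pmatrix}:a\in\mathbb R^3\right\}.$$

**Family II.** On the product of the positive semidefinite cone of order five and $\mathbb R_+$, let $x^0=s^0=(I/t,1)$. Let $\mathcal L$ consist of the pairs $(H(a),-a_0)$, where $H(a)=(a_{i+j})_{i,j=0}^4$ and $a_{j+5}=a_{j+1}+a_j$ for $0\le j\le3$.

In both cases $\chi=\Theta(t^2)$. Since $\mu_0\le1$, only the eigenvalues $1/t$ can contribute to $\delta$. So for every $\tau$, the starting pairs lie in $\mathcal N(\sqrt\tau,\sqrt2)$ and $\mathcal N(\sqrt\tau,\sqrt5)$, respectively.

**Lemma 5.1.** *For each $t$, let $(x,s)$ be a feasible pair with $\mu\le\mu_0/2$.*

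(i) *In Family I, $1/675\le t^{-2/3}x_{22}\le3$ for all large $t$.*

(ii) *In Family II, write $x=x^0+(H(a),-a_0)$. Then $a_1/a_0$ tends to the unique real zero $\vartheta$ of $X^5-X-1$ as $t\to\infty$.*

*Proof.* (i) Let $G=\operatorname{diag}(t^{1/3},t^{-1/3},1)$, $\hat a_1=t^{2/3}a_1$ and $\hat a_2=t^{-2/3}a_2$. Primal feasibility means
$$\hat x:=GxG=\begin{pmatrix}\hat a_1+t^{-1/3}&a_3&\hat a_2\\a_3&\hat a_2+t^{-5/3}&\hat a_1\\\hat a_2&\hat a_1&1-3a_3\end{pmatrix}\succeq0.$$
The choice $\hat a_1=\hat a_2=a_3=1/4$ is feasible and has objective value $1/4+o(1)$. By weak duality, the given pair satisfies
$$1-3a_3\le\langle s^0,x\rangle\le\tfrac14+\langle x,s\rangle+o(1)\le\tfrac34+o(1).$$
So $a_3\ge1/15$ for large $t$. The principal minors of order two give $\hat a_2^2\le\hat a_1+1$ and $\hat a_1^2\le\hat a_2+1$. Hence $|\hat a_1|,|\hat a_2|\le2$ and $\hat x_{11},\hat x_{22}\le3$. Finally, $\hat x_{11}\hat x_{22}\ge a_3^2\ge1/225$, and $\hat x_{22}=t^{-2/3}x_{22}$.

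(ii) Let $\vartheta_1=\vartheta,\vartheta_2,\dots,\vartheta_5$ be the zeros of $X^5-X-1$. The recurrence gives $a_j=\sum_l\lambda_l\vartheta_l^j$, with conjugate weights at conjugate zeros. Thus $H(a)$ represents the form $F\mapsto\sum_l\lambda_lF(\vartheta_l)^2$ on real polynomials of degree at most four. The values $F(\vartheta_l)$ can be prescribed freely, subject to conjugation. Therefore $H(a)\succeq0$ if and only if $a_j=a_0\vartheta^j$ for all $j$ and $a_0\ge0$.

The choice $a_j=\vartheta^j$ has objective value $O(1/t)$, so weak duality gives $1/2-o(1)\le a_0\le1$ for the given pair. Also $H(a)\succeq-I/t$. The vector $a$ stays bounded as $t\to\infty$. Otherwise, a limit of $a/\|a\|$ would be a nonzero solution of the recurrence with $H\succeq0$ and first entry zero. Every limit point of $a$ has $H(a)\succeq0$ and $a_0\ge1/2$, which proves the claim. $\square$

Let $\mathbb P$ be the field of Puiseux series in $1/t$ with real coefficients. The germs at $+\infty$ of semialgebraic functions form a subfield of $\mathbb P$ [3, Chapter 3]. Let $\mathbb E$ be the smallest subfield of $\mathbb R$ that is closed under real radicals and under taking zeros of real-rooted polynomials.

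**Lemma 5.2.** *Let $F$ be a monic polynomial over $\mathbb P$ whose zeros all lie in $\mathbb P$.*

(i) *If the coefficients of $F$ have all their exponents in $\frac1q\mathbb Z$, then the zeros have all their exponents in $\frac1{2q}\mathbb Z$.*

(ii) *If the coefficients of $F$ are series over $\mathbb E$, then so are the zeros.*

*Moreover, $\vartheta\notin\mathbb E$.*

*Proof.* The substitution $t^\lambda\mapsto\exp(2\pi\mathrm iq\lambda)t^\lambda$ is an automorphism of the complex Puiseux field. In case (i) it fixes $F$, so it permutes the zeros, which are real series. Hence $\exp(2\pi\mathrm iq\lambda)=\pm1$ for each exponent $\lambda$ that occurs in a zero. This proves (i).

In case (ii), every automorphism of $\mathbb C$ over $\mathbb E$ acts termwise and permutes the zeros. Each coefficient of a zero thus has a finite orbit of real numbers. It is therefore algebraic over $\mathbb E$ with a real-rooted minimal polynomial, and so it lies in $\mathbb E$.

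Every element of $\mathbb E$ lies in a finite tower of real fields starting at $\mathbb Q$, where each step adjoins a real radical or all zeros of a real-rooted polynomial. The Galois group of $X^5-X-1$ over $\mathbb Q$ is $S_5$. We claim that it contains $A_5$ throughout the tower.

- A radical step is contained in a solvable Galois extension. Passing to that extension replaces the group by a normal subgroup with solvable quotient, which contains $A_5$.
- A step of the other kind is Galois, so it replaces the group by a normal subgroup. This subgroup contains complex conjugation. It is thus nontrivial and contains $A_5$.

So the polynomial remains irreducible, and $\vartheta\notin\mathbb E$. $\square$

**Theorem 5.3.** *Consider an algorithm that, for every $t\ge1$, returns a feasible pair with $\mu\le\mu_0/2$.*

(i) *On Family I, every such spectral algorithm has cost $\Omega(\log\log\chi)$ as $t\to\infty$.*

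(ii) *On Family II, the same holds even if the algorithm may also take real $p$-th roots at unit cost, for $p$ in any fixed finite set.*

*Consequently, for fixed $\tau$ and $\beta$, a spectral algorithm that halves the gap from every point of $\mathcal N(\sqrt\tau,\sqrt\beta)$, for every SO problem, at a cost bounded in terms of $n$ alone exists if and only if $\beta<2$.*

*Proof.* Fix a halting computation path of cost $N$, and let $T$ be the set of $t\ge1$ for which the algorithm follows it. Introduce a variable for each computed number. An eigenvalue computation for a matrix $M$ is described by
$$MU=U\operatorname{diag}(\lambda),\qquad U^TU=I,\qquad\lambda_1\le\dots\le\lambda_m.$$
Thus $T$ is defined by an existential formula with $O(N+1)$ variables, whose polynomials have bounded degree and bounded integer coefficients.

We claim that $T$ is bounded. Otherwise it contains a ray, and on this ray every computed number is a semialgebraic function of $t$, hence an element of $\mathbb P$. Square roots and symmetric eigenvalues are zeros of monic polynomials that split over $\mathbb P$.

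In case (i), Lemma 5.2(i) and induction show that all exponents that occur are dyadic rationals. But by Lemma 5.1(i), the output $x_{22}$ has leading exponent $2/3$.

In case (ii), all computed series have coefficients in $\mathbb E$. This follows from Lemma 5.2(ii) and, for radicals, from the binomial series. But by Lemma 5.1(ii), $a_1/a_0$ has constant term $\vartheta\notin\mathbb E$. The claim follows.

By quantifier elimination for one block [3, Theorem 14.16], $T$ is described by sign conditions on univariate integer polynomials whose coefficients have $2^{O(N+1)}$ bits. If $T$ is nonempty, then $\sup T$ is a zero of a nonzero polynomial among these. Cauchy's bound gives $\sup T\le2^{2^{O(N+1)}}$. Hence the path followed on input $t$ has cost $\Omega(\log\log t)=\Omega(\log\log\chi)$.

The last assertion combines (i) with Corollary 4.10(i), where $\gamma$ may be replaced by a smaller positive rational. $\square$

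## 6 Concluding Remarks

As a set of starting points, the square-root neighborhood can be widened from $\beta<1$ to $\beta<2$ with the usual iteration bound and no dependence on the initial centrality. From $\beta=2$ on, some dependence is unavoidable for spectral algorithms. For SDO and fixed $\beta$, it is at most quadratic in $\log\log\chi$.

The threshold refers to this model. A cube-root instruction solves Family I, and with finitely many radicals our results place the threshold only between $2$ and $5$. Line searches that solve general polynomial equations exactly are not covered by the lower bounds. All bounds assume exact arithmetic, the constants have not been optimized, and no numerical experiments were made. The gap between $\Lambda$ in Theorem 5.3 and $\Lambda^2$ in Proposition 4.12 is left open.

## References

[1] W. Ai and S. Zhang, An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP, *SIAM J. Optim.* 16 (2005) 400–417.

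[2] C. Bajaj, The algebraic degree of geometric optimization problems, *Discrete Comput. Geom.* 3 (1988) 177–191.

[3] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[4] C.B. Chua, Target-following framework for symmetric cone programming, preprint, 2011.

[5] M.B. Cohen and R. Peng, $\ell_p$ row sampling by Lewis weights, *Proc. 47th ACM STOC*, 2015, 183–192.

[6] Zs. Darvay, New interior point algorithms in linear programming, *Adv. Model. Optim.* 5 (2003) 51–92.

[7] Zs. Darvay and P.R. Takács, Large-step interior-point algorithm for linear optimization based on a new wide neighborhood, *Cent. Eur. J. Oper. Res.* 26 (2018) 551–563.

[8] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.

[9] L. Faybusovich, Euclidean Jordan algebras and interior-point algorithms, *Positivity* 1 (1997) 331–357.

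[10] J.-L. Goffin and J.-Ph. Vial, Multiple cuts in the analytic center cutting plane method, *SIAM J. Optim.* 11 (2000) 266–288.

[11] J. Gondzio and A. Grothey, A new unblocking technique to warmstart interior point methods based on sensitivity analysis, *SIAM J. Optim.* 19 (2008) 1184–1210.

[12] M.S. Gowda, Some majorization inequalities induced by Schur products in Euclidean Jordan algebras, *Linear Algebra Appl.* 600 (2020) 1–21.

[13] U. Hirzebruch, Der Min-Max-Satz von E. Fischer für formal-reelle Jordan-Algebren, *Math. Ann.* 186 (1970) 65–69.

[14] B. Jansen, C. Roos, T. Terlaky and J.-Ph. Vial, Primal-dual target-following algorithms for linear programming, *Ann. Oper. Res.* 62 (1996) 197–231.

[15] T. Kato, *Perturbation Theory for Linear Operators*, Springer, 1966.

[16] B. Kheirfam, An interior-point method for symmetric optimization based on a new wide neighborhood, *Pac. J. Optim.*, accepted April 2020.

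[17] Y. Li and T. Terlaky, A new class of large neighborhood path-following interior point algorithms for semidefinite optimization with $O(\sqrt n\log(\operatorname{Tr}(X^0S^0)/\varepsilon))$ iteration complexity, *SIAM J. Optim.* 20 (2010) 2853–2875.

[18] Yu.E. Nesterov and M.J. Todd, Self-scaled barriers and interior-point methods for convex programming, *Math. Oper. Res.* 22 (1997) 1–42.

[19] M.R. Oskoorouchi and J.-L. Goffin, The analytic center cutting plane method with semidefinite cuts, *SIAM J. Optim.* 13 (2003) 1029–1053.

[20] J. Renegar, On the worst-case arithmetic complexity of approximating zeros of polynomials, *J. Complexity* 3 (1987) 90–113. (An earlier doubly logarithmic lower bound, for root approximation by arithmetic operations.)

[21] J. Renegar, On the computational complexity of approximating solutions for real algebraic formulae, *SIAM J. Comput.* 21 (1992) 1008–1025.

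[22] S.H. Schmieta and F. Alizadeh, Extension of primal-dual interior point algorithms to symmetric cones, *Math. Program.* 96 (2003) 409–438.

[23] A.C. Thompson, On certain contraction mappings in a partially ordered vector space, *Proc. Amer. Math. Soc.* 14 (1963) 438–443.

[24] G.Q. Wang and Y.Q. Bai, A new full Nesterov–Todd step primal-dual path-following interior-point algorithm for symmetric optimization, *J. Optim. Theory Appl.* 154 (2012) 966–985.
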